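# Beyond Additive Causal Bandits: Which Assumptions Make an Unknown Graph Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the best intervention in a causal bandit can take exponentially many samples unless something is assumed about the outcome. Additivity is known to suffice when the outcome is not confounded with its ancestors. We determine which other assumptions suffice, and what confounding changes. Our results cover every assumption that permits arbitrary responses to a single cause, treats the variables alike, and survives the pooling of populations. Without confounding, such an assumption gives polynomial sample complexity if and only if it bounds the order of the interactions or makes the outcome supermodular. With arbitrary latent confounders, supermodularity no longer helps. Suppose that the assumption holds for every mechanism and has interaction order $r$, and that the outcome has $s$ ancestors and depth $L\ge2$. Then, for small $\epsilon$, the minimax sample complexity is $\Theta(s^{1+r+r^2+\dots+r^L}/\epsilon^2)$. In particular, additive mechanisms cost $\Theta(s^{L+1}/\epsilon^2)$, and no assumption of this kind is tractable at unbounded depth. The upper bounds use no knowledge of the graph and hold for any total number of variables. The lower bounds hold even when the graph is known.

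## 1 Introduction

Can a combination therapy be tuned quickly if the drugs interact? What if a hidden trait drives both the doses that patients would choose and the way they respond? Both questions concern a system of discrete variables $X_1,\dots,X_K$ and an outcome $Y$. A learner repeatedly intervenes on some of the variables, and wants to find the intervention that maximizes the mean of $Y$.

This is the causal bandit problem of Lattimore et al. (2016). Malek et al. (2023) studied the causal bandit with an unknown graph (CBUG), assuming no latent confounder between $Y$ and its ancestors. They showed that it is exponentially hard in the number of parents of $Y$, and that it becomes polynomial when $Y$ is additive in its parents. They closed by asking how additivity could be relaxed and how confounding could be allowed.

Later work has sharpened the two extremes. Shahverdikondori et al. (2026) gave nearly optimal regret bounds for unrestricted outcomes, which are exponential in the number of parents. Maiti et al. (2026) showed that additive rewards on $K$ binary variables need $\Theta(K^2/\epsilon^2)$ samples. Between these extremes, classes have been studied one at a time. Supermodular functions can be maximized from noisy values (Ito, 2019), while several constrained versions of that problem need superpolynomially many queries (Svitkina & Fleischer, 2011). Huang et al. (2021) treated low-rank polynomials. Van Doornmalen et al. (2026) determined the cost of uniformly estimating a low-degree polynomial, which does not give a lower bound for optimizing it.

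With latent confounders, it can be best to leave parents of $Y$ alone (Lee & Bareinboim, 2018). Elahi et al. (2024) learn enough of the graph to list the possibly optimal interventions, but that list can be exponentially long. Varici et al. (2023) and Yan et al. (2024) obtained bounds that grow with depth in a different setting, with soft interventions on a known, unconfounded graph.

We address both questions of Malek et al. for a whole family of assumptions at once. The table shows the number of samples, multiplied by $\epsilon^2$, for small $\epsilon$. Here $s$ bounds the number of parents of $Y$ in the first case and the number of ancestors in the second.

| Assumption | No confounding | Confounding, depth $L\ge 2$ |
|---|---|---|
| order $r$, supermodular | polynomial | $\Theta(s^{1+r+\dots+r^L})$ |
| order $r$, not supermodular | $\Theta(s^{1+r})$ | $\Theta(s^{1+r+\dots+r^L})$ |
| unbounded order, supermodular | polynomial | superpolynomial |
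| unbounded order, not supermodular | superpolynomial | superpolynomial |

The closest classification we know of is the dichotomy for conservative valued constraint satisfaction (Kolmogorov & Živný, 2013; Kolmogorov et al., 2015), and we borrow its graph on pairs of values. That dichotomy concerns running time for an explicitly given objective. Ours concerns samples, is unconditional, and has a different boundary.

Section 2 states the results. Section 3 gives the algorithms, and Section 4 gives one construction behind all the lower bounds. All proofs are in Appendix A.

## 2 Causal Bandits under General Assumptions

**Notation.** Each $X_k$ takes *levels* in $D=[M]$, where $M\ge2$ is fixed. A *pair* $p=(p^+,p^-)$ consists of two distinct symbols, and $\bar p$ is its reverse. The difference $\Delta_k^pf$ is $f$ with its $k$th argument set to $p^+$, minus $f$ with that argument set to $p^-$. Constants $c,C>0$ may change from line to line. They may depend on $M$, on the assumption and on the depth, but never on $K$, $s$ or $\epsilon$.

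### 2.1 Problem Formulation

An *action* is a vector $a\in(D\cup\{*\})^K$, where $a_k=*$ leaves $X_k$ free. Write $\mu(a)=\mathbb E[Y\mid \mathrm{do}(a)]$. In each round, the learner picks an action and sees a fresh sample of all the observed variables. We assume that $Y-\mu(a)$ is 1-sub-Gaussian. The learner must return an $\epsilon$-optimal action with probability at least $2/3$. Higher confidence follows by repetition.

We identify an assumption with the set of functions that it allows.

**Definition 2.1.** A *response class* $\mathcal F$ is a sequence of sets $\mathcal F_K$ of functions $D^K\to[-1,1]$ with three properties.

1. $\mathcal F_1$ contains every function $D\to[-1,1]$.
2. If $g\in\mathcal F_m$ and $k_1,\dots,k_m\in[K]$ are distinct, then $x\mapsto g(x_{k_1},\dots,x_{k_m})$ is in $\mathcal F_K$.
3. Each $\mathcal F_K$ is a convex set.

The second property reflects that we do not know which variables are parents. The third says that an assumption which holds in two subpopulations also holds when they are pooled. The additive functions form the smallest response class.

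The *order* of a function is the least $r$ such that it is a sum of functions of at most $r$ variables each. The order of $\mathcal F$ is the supremum over its members. We call $\mathcal F$ *supermodular* if $D$ has a total order $\succ$ such that $\Delta_k^p\Delta_l^qf\ge0$ for all members $f$, all $k\neq l$, and all pairs with $p^+\succ p^-$ and $q^+\succ q^-$. In words, raising one cause never weakens the effect of raising another.

### 2.2 Only Two Kinds of Assumption are Tractable

First suppose that there is no latent confounder between $Y$ and its ancestors. Let $f$ be the restriction of $\mu$ to $D^K$. Then $f$ depends only on the parents of $Y$, and $\max f=\max\mu$ (Malek et al., 2023, Facts 1.1 and 1.2).

Let $N_{\mathcal F}(K,s,\epsilon)$ be the minimax expected number of samples over all such models with $f\in\mathcal F_K$ and at most $s$ parents of $Y$. The learner knows $\mathcal F$ and $s$. Throughout, $K\ge s\geq 1$ and $0<\epsilon\le1$. We call $\mathcal F$ *tractable* if $N_{\mathcal F}$ is bounded by a polynomial in $K$ and $1/\epsilon$.

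**Theorem 2.2.** *A response class is tractable if and only if it is supermodular or has finite order. More precisely, let $r$ be its order.*

*(a) If $\mathcal F$ is supermodular, then $N_{\mathcal F}\le Cs\min\{K,s^2\}^2/\epsilon^2$.*

*(b) If $\mathcal F$ is not supermodular and $r<\infty$, then $N_{\mathcal F}\le Cs^{r+1}/\epsilon^2$. Moreover, $N_{\mathcal F}\ge cs^{r+1}/\epsilon^2$ whenever $s\ge C$ and $\epsilon\le cs^{-r/2}$.*

*(c) If $\mathcal F$ is not supermodular and $r=\infty$, then for every $j$ there is $c_j>0$ such that $N_{\mathcal F}\ge c_js^j/\epsilon^2$ whenever $s\ge1/c_j$ and $\epsilon\le c_j$.*

*The lower bounds hold even if the graph is known.*

For example, take a population in which every unit follows a generalized additive model with its own coefficients.

**Corollary 2.3.** *Let $\psi:[-1,1]\to[-1,1]$ be continuous. The smallest response class that contains $\psi\circ f$ for every additive $f$ with $|f|\le1$ is tractable if and only if $\psi$ is a polynomial.*

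Mixtures of logistic or probit responses are therefore intractable, even though the link is nearly linear.

### 2.3 Latent Confounders Make Depth Matter

Now let an arbitrary latent variable $U$, drawn afresh in each round, influence every observed variable. Given $U=u$, the observed variables are generated along an acyclic graph, each from a kernel that depends on its parents and on $u$.

The mechanisms upstream of $Y$ now matter, so we impose $\mathcal F$ on them as well. For every $u$, every ancestor $X_k$ of $Y$ and every level $b$, we require the following functions of the parents to lie in $\mathcal F_K$:
$$\mathbb E[Y\mid \mathrm{pa}(Y),U=u]\qquad\text{and}\qquad 2\,\mathbb P(X_k>b\mid \mathrm{pa}(X_k),U=u)-1 .$$
For the additive class, this says that every mechanism is additive within each stratum of $U$, with effects that may differ between strata.

The *depth* is the largest number of edges in a directed path of observed variables that ends at $Y$. Let $N^L_{\mathcal F}(K,s,\epsilon)$ be the minimax expected number of samples over these models, when the depth is at most $L$ and $Y$ has at most $s$ observed ancestors.

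**Theorem 2.4.** *Let $\mathcal F$ be any response class, let $r$ be its order, and let $L\ge2$.*

*(a) If $r<\infty$, put $R=r+r^2+\dots+r^L$. Then $N^L_{\mathcal F}\le Cs^{R+1}/\epsilon^2$. For $s\ge C$,*
$$N^L_{\mathcal F}\ge \frac{c\,s^{R+1}}{\epsilon^2}\ \text{ if }\epsilon\le cs^{-R/2},\qquad N^L_{\mathcal F}\ge \frac{c\,s^{R}}{\epsilon^2}\ \text{ if }\epsilon\le c .$$

*(b) If $r=\infty$, then $N^L_{\mathcal F}$ obeys the lower bounds of Theorem 2.2(c).*

*The lower bounds hold even if the learner knows the graph, the law of $U$, and every mechanism except that of $Y$.*

Since $R\ge L$, no response class gives polynomial sample complexity at unbounded depth. At fixed depth and order, and for small $\epsilon$, knowing the graph is worth only a constant factor in the worst case.

## 3 Optimizing without the Graph

Theorem 2.2(a) combines known tools. We hash the variables as in junta testing (Fischer et al., 2004), and then run stochastic gradient ascent on the Lovász extension (Ito, 2019; Bach, 2019).

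For the other upper bounds, we treat $*$ as one more level. The next lemma shows that the order stays bounded when we do so.

**Lemma 3.1.** *In the setting of Theorem 2.4(a), $\mu$ has order at most $R$ and depends on at most $s$ coordinates of the action.*

Fix a finite alphabet $\Sigma$ and an integer $R\ge 1$. Call a function on $\Sigma^m$ *sparse* if it has order at most $R$ and depends on at most $s$ variables. It remains to maximize a sparse $f$ with $|f|\le1$ from noisy values.

**Lemma 3.2.** *Let $\ell\ge0$, $m\le2^{\ell+1}s$ and $0<\gamma<1$. From $C(\ell+1)s^{R+1}/\gamma^2$ samples, one can find a sparse $\hat f$ such that $\|f-\hat f\|_\infty\le\gamma$ with probability at least $1-2^{-\ell}/20$.*

Used once, this lemma costs a factor $\log(K/s)$. We remove that factor by *tying* variables, which means forcing all the variables in a group to take the same value. The loss from tying depends only on the part of $f$ that has not yet been learned.

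**Lemma 3.3.** *Suppose that $\hat f$ depends only on the variables in $J$ and $\|f-\hat f\|_\infty\le\gamma$. Assign each variable outside $J$ independently and uniformly to one of $b$ groups, and let $f'$ be $f$ with each group tied. Then $\mathbb E[\max f-\max f']\le C\gamma s/b$.*

**Algorithm 1 (Estimate and Tie).** Choose $\ell_0\geq 0$ with $K\le2^{\ell_0+1}s$. For $\ell=\ell_0,\dots,0$:

1. Set $\gamma_\ell=c\,\epsilon\,2^{\ell/2}$. If $\gamma_\ell\ge1$, let $\hat f=0$. Otherwise, estimate the current function to accuracy $\gamma_\ell$ by Lemma 3.2.
2. If $\ell\ge1$, keep the variables on which $\hat f$ depends, and tie the others at random into $2^{\ell-1}s$ new variables.
3. If $\ell=0$, return the action given by a maximizer of $\hat f$.

**Theorem 3.4.** *For every $K$, Algorithm 1 uses at most $Cs^{R+1}/\epsilon^2$ samples and returns an $\epsilon$-optimal point with probability at least $4/5$.*

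## 4 Hiding a Codeword in the Outcome

We first describe a hard measurement problem. We then turn it into an optimization problem, and finally realize that problem by causal models. In this section $R\ge2$ is fixed, $n$ is large, and constants do not depend on $n$.

### 4.1 A Measurement Problem

We use the dual of a low-density parity-check code (Gallager, 1962).

**Lemma 4.1.** *For each $\rho\in(0,1)$ there is $\kappa\in(0,1/36]$ such that the following holds for large $n$. There are at most $\rho n$ independent uniform signs, called seeds, and $n$ products of three distinct seeds each, such that any $\lfloor\kappa n\rfloor$ of the products are independent and uniform.*

Let $\lambda\in(0,1)$ be a constant that depends only on $R$; it is fixed in the proof of Lemma 4.2. Take $\rho=\lambda^2/(1024R)$, and let $\mathcal W\subseteq\{\pm1\}^n$ be the set of possible vectors of products. For $v\in\mathcal W^R$, write $v^\otimes=v^1\otimes\dots\otimes v^R$.

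Draw $w^1,\dots,w^R\in\mathcal W$ from independent seeds, and let $Z$ be an independent tensor of $n^R$ standard Gaussians. With $\beta=4\epsilon$, set
$$\Theta=\beta n^{-R}w^\otimes+\tau Z .$$
In the *plain* case $\tau=0$, and in the *masked* case $\tau=\beta n^{-(R+1)/2}/\lambda$. A *measurement* chooses a tensor $\phi$ with $\|\phi\|_\infty\le A$, where $A$ is a constant. It returns $\langle\Theta,\phi\rangle$ plus fresh standard Gaussian noise.

**Lemma 4.2.** *Suppose that a procedure makes $T$ adaptive measurements and outputs $\hat w\in\{\pm1\}^n$. Let $T\le cn^R/\epsilon^2$ in the plain case, or $T\le cn^{R+1}/\epsilon^2$ in the masked case. Then $\mathbb P(|\langle\hat w,w^1\rangle|\ge n/2)\le1/4$.*

The plain case is in the spirit of the rank-one lower bounds of Huang et al. (2021). The Gaussian mask and the truncated likelihood ratio in the proof follow ideas of Simchowitz et al. (2018). The code has two roles. Its independence keeps the spike hidden from measurements, and its small size makes the spike dominate the mask among codewords.

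### 4.2 From Measurement to Optimization

A variable *read through* a pair $p$ has reading $z=+1$ at $p^+$ and $z=-1$ at $p^-$. Any other value is *invalid*.

A *parity gadget* for $p$ and a sign $\sigma$ is a function of four main variables, all read through $p$, and of some auxiliary variables. Its maximum over the auxiliary variables is $0$ if the four readings are valid and have product $\sigma$. Otherwise, the maximum is at most $-1$.

A *kit* of order $R$ over $\Sigma$ consists of:

- pairs $p_1,\dots,p_R$, with parity gadgets of both signs for each;
- functions $g$ and $g_0$ of $R$ arguments and of a fixed number of *extra* arguments, such that $\Delta_1^{p_1}\cdots\Delta_R^{p_R}g$ is a nonzero constant $\alpha$.

Given a kit, we build $R$ blocks. Block $j$ has seed variables and data variables $x^j_1,\dots,x^j_{2n}$, all read through $p_j$. For each $i\le n$, we place a gadget of sign $+$ on $x^j_i$ and the three seeds of the $i$th product. We also place a gadget of sign $-$ on $x^j_{n+i}$ and the same seeds. Each gadget has its own auxiliary variables, and $H$ denotes the sum of all the gadgets. We add one shared set of extra variables. In total there are at most $Cn$ variables.

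For $\mathbf i\in[2n]^R$, let $x_{\mathbf i}$ be $(x^1_{i_1},\dots,x^R_{i_R})$ followed by the extra variables. Let $G(x)$ be the average of $g_0(x_{\mathbf i})$ over these $\mathbf i$. Define
$$\phi(x)_{\mathbf i}=\frac1\alpha\sum_{\mathbf b\in\{0,1\}^R}(-1)^{|\mathbf b|}g(x_{\mathbf i+n\mathbf b})\qquad(\mathbf i\in[n]^R).$$
The objective is
$$F(x)=\langle\Theta,\phi(x)\rangle+\omega G(x)+\frac{\Lambda}{n}H(x)=\frac1{(2n)^R}\sum_{\mathbf i\in[2n]^R}\big[\omega g_0(x_{\mathbf i})+\theta_{\mathbf i}g(x_{\mathbf i})\big]+\frac\Lambda nH(x).\tag{1}$$
Here each $\theta_{\mathbf i}$ is $\pm(2n)^R/\alpha$ times an entry of $\Theta$. Let $\hat w(x)\in\mathcal W^R$ be the codewords generated by the seeds in $x$, with invalid seeds read as $+1$.

**Lemma 4.3.** *Take $\omega=C\epsilon$ in the plain case, $\omega=C\epsilon n^{R/2}$ in the masked case, and $\Lambda=C'\omega$, for suitable constants. With probability at least $0.9$, all $|\theta_{\mathbf i}|$ are at most $\omega$, and every $\epsilon$-optimal point $x$ of $F$ satisfies $|\langle\hat w^1(x),w^1\rangle|\ge n/2$.*

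### 4.3 Realizing the Objective

Without confounding, the gadgets come from the failure of supermodularity.

**Lemma 4.4.** *Suppose that $\mathcal F$ is not supermodular and has a member of order exactly $R\ge2$. Then there is a kit of order $R$ over $D$ such that $F$ belongs to $\mathcal F$ whenever $\max_{\mathbf i}|\theta_{\mathbf i}|\le\omega\le c$.*

With confounding, the codeword is the set of variables to be left free. The confounder selects a tree of variables and gives each one a secret sign. The signal reaches $Y$ only if no variable in the tree is intervened on. Because the tree has constant size, observing the free variables reveals little about which tree was selected.

**Lemma 4.5.** *Suppose that $L\ge2$ and $\mathcal F$ has a member of order exactly $r\ge1$, and put $R=r+\dots+r^L$. There is a kit of order $R$ over $D\cup\{*\}$ with the following property. Whenever $\max_{\mathbf i}|\theta_{\mathbf i}|\le\omega\le c$, there is a model as in Section 2.3, of depth at most $L$, with $Y\in\{\pm1\}$ and $\mu=F$. Only the mechanism of $Y$ depends on $\Theta$, and*
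$$\mathbb E[Y\mid X=x,\mathrm{do}(a)]=b(x,a)+\langle\Theta,\phi'(x,a)\rangle\in[-\tfrac12,\tfrac12],\tag{2}$$
*where $b$ and $\phi'$ do not depend on $\Theta$ and $\|\phi'\|_\infty\le C$.*

## 5 Discussion

Among assumptions that survive pooling, additivity can be relaxed in exactly two directions: bounded interactions and supermodularity. Once confounders and indirect causes are both present, only the first remains, and each layer of the graph raises the exponent. None of our algorithms recovers the graph, which supports the view of Malek et al. (2023) that optimization need not begin with discovery.

The results have several limits. The matching lower bounds require polynomially small $\epsilon$, and we have not tracked the dependence on $M$. Theorem 2.2(a) is not claimed to be tight. Algorithm 1 is not computationally efficient. Non-convex assumptions are outside the classification.

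Finally, the condition $L\ge2$ is needed. If $L=1$, $M=2$ and $\mathcal F$ is supermodular, then $\mu$ is supermodular for the order $1\prec*\prec2$, so the problem stays tractable. We have not classified supermodular classes at depth one for larger $M$.

## A Proofs

We use two published results.

**Fact A.1** (Rudelson & Vershynin, 2013, Theorem 2.1, in moment form). *There is an absolute constant $C_1\ge1$ such that, for every matrix $B$, every vector $\xi$ of independent uniform signs and every $q\ge2$,*
$$(\mathbb E\|B\xi\|_2^q)^{1/q}\le\|B\|_F+C_1\sqrt q\,\|B\|_{\rm op}.$$

**Fact A.2** (Nacu & Peres, 2005). *Let $I\subset(0,1)$ be a closed interval, and let $\psi:I\to(0,1)$ be real analytic. Independent tosses of a coin with unknown bias $t\in I$ can be turned into one toss with bias exactly $\psi(t)$. The expected number of tosses used is bounded uniformly over $I$.*

We also use an elementary observation. A function has order at most $R$ if and only if all its $(R+1)$-fold differences in distinct variables vanish. For the nontrivial direction, expand the identity operator as $\prod_k(E_k+(\mathrm{Id}-E_k))$, where $E_k$ sets the $k$th argument to a fixed symbol. It follows that **a function of order exactly $R\geq 1$ has an $R$-fold difference that is a nonzero constant.**

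### A.1 Upper Bounds

**Proof of Theorem 2.2(a).** If $K>10s^2$, tie the variables at random into $10s^2$ groups. With probability at least $19/20$, no two parents share a group, and $f$ is unchanged up to renaming. We may therefore assume that there are $m=\min\{K,10s^2\}$ variables. Relabel the levels so that $\succ$ is the usual order.

Let $d=m(M-1)$. Encode $x$ by $e(x)_{k,b}=\mathbb 1\{x_k>b\}$ for $b<M$. The convex hull $\mathcal Z$ of these vectors consists of the $z\in[0,1]^d$ that are nonincreasing in $b$ for each $k$.

Given $z\in\mathcal Z$, sort its coordinates in decreasing order, breaking ties in favor of smaller $b$. Switching them on one at a time gives a chain $x^0\le\dots\le x^d$ with $x^0=(1,\dots,1)$. Let $v(z)$ have the entry $f(x^j)-f(x^{j-1})$ at the $j$th sorted coordinate. For every $x$,
$$f(x)-f(x^0)=\sum_j\big[f(x\wedge x^j)-f(x\wedge x^{j-1})\big]\le\langle v(z),e(x)\rangle .$$
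Indeed, the $j$th term is zero when the corresponding entry of $e(x)$ is zero. Otherwise, supermodularity bounds it by $f(x^j)-f(x^{j-1})$.

Thresholding $z$ at a uniform point of $[0,1]$ gives a point of the chain with mean value $f(x^0)+\langle v(z),z\rangle$. Its expected gap to a maximizer $x^\star$ is thus at most $\langle v(z),e(x^\star)-z\rangle$.

Sampling each point of the chain once gives an unbiased estimate of $v(z)$ with mean squared norm at most $6d$. We can choose $x^\star$ with $\|e(x^\star)\|_2^2\le sM$. Run $T$ steps of projected stochastic gradient ascent from $0$, and threshold a uniformly chosen iterate. The standard regret bound gives an expected gap of at most $\sqrt{6dsM/T}$. Taking $T=Cds/\epsilon^2$ and applying Markov's inequality proves the claim. ∎

**Proof of Lemma 3.1.** Only the actions on ancestors affect $Y$, which gives the second claim.

For an ancestor $X_k$, let $\ell_k\in[L]$ be the length of its longest path to $Y$, and put $\nu_k=1+r+\dots+r^{L-\ell_k}$. Every parent $X_j$ of $X_k$ has $\ell_j>\ell_k$. Hence any set $I$ of at most $r$ parents of $X_k$ satisfies $\sum_{j\in I}\nu_j\le\nu_k-1$.

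Fix $u$. We claim that, for every set $J$ of ancestors and every function $\varphi$, the map $a\mapsto\mathbb E[\varphi(X_J)\mid u,\mathrm{do}(a)]$ has order at most $\sum_{k\in J}\nu_k$. We use induction on this sum; the case $J=\emptyset$ is clear.

Let $k$ be the last element of $J$ in a topological order. Given the earlier variables, $X_k$ equals $b$ with probability
$$\mathbb 1\{a_k=b\}+\mathbb 1\{a_k=*\}\,\mathbb P(X_k=b\mid\mathrm{pa}(X_k),u).$$
The last factor is a sum of functions of at most $r$ parents. So the expectation is a sum of terms, each a function of $a_k$ times $\mathbb E[\varphi'(X_{(J\setminus\{k\})\cup I})\mid u,\mathrm{do}(a)]$ for some $\varphi'$ and some $I$ as above. The induction hypothesis gives the claim.

The mechanism of $Y$ is a sum of functions of at most $r$ variables, and each of these variables has $\nu_k\le1+r+\dots+r^{L-1}$. The order is therefore at most $R$ for each $u$. Averaging over $u$ preserves this. ∎

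**Proof of Lemma 3.2.** For $|J|\le2s$, consider the functions of order at most $R$ that depend only on $J$. Let $\Pi_J$ be the orthogonal projection onto this space, under the uniform law on $\Sigma^m$. The space has an orthonormal product basis of $O(s^R)$ functions, each bounded by a constant. So the kernel $k_J$ of $\Pi_J$ satisfies $|k_J|\le Cs^R$ and $\mathbb E_{x'}k_J(x,x')^2=k_J(x,x)\le Cs^R$.

Query $T$ independent uniform points $x^t$ and observe $y^t$. The variable $y^tk_J(x,x^t)$ has mean $\Pi_Jf(x)$. For $j\ge2$, its $j$th absolute moment is at most $j!\,C^js^{R(j-1)}$. By Bernstein's inequality, its sample mean errs by more than $\gamma/2$ with probability at most $2\exp(-cT\gamma^2/s^R)$.

There are at most $(e2^\ell|\Sigma|)^{2s}$ choices of $(J,x_J)$. With the stated $T$ and the stated probability, all these sample means are therefore accurate to $\gamma/2$.

Return any sparse $\hat f$ whose projections are within $\gamma/2$ of all the sample means, or $0$ if there is none. On the event above, $f$ itself qualifies. Taking $J$ to be the set of variables on which $f$ or $\hat f$ depends gives $\|f-\hat f\|_\infty\le\gamma$. ∎

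**Proof of Lemma 3.3.** Let $P$ be the set of variables outside $J$ on which $f$ depends, and let $t=|P|\le s$. We may assume that $t\geq1$. Let $x^\star$ maximize $f$. For $S\subseteq P$, let $x^S$ be $x^\star$ with the variables in $S$ reset to a fixed symbol.

Since $\hat f(x^S)=\hat f(x^\star)$, the loss $f(x^\star)-f(x^S)$ lies in $[0,2\gamma]$. It is a polynomial of degree at most $R$ in the indicator vector of $S$. By symmetrization (Minsky & Papert, 1969), its average $Q(j)$ over the sets of size $j$ is a polynomial in $j$ of degree at most $R$, and $Q(0)=0$.

We claim that $Q(j)\le C\gamma j/t$ for $j=0,\dots,t$. This is clear if $t\le R$. Otherwise, interpolate $Q$ at $0,h,\dots,Rh$, where $h=\lfloor t/R\rfloor\ge t/(2R)$. At $j$, the Lagrange polynomial of each nonzero node has absolute value at most $(j/h)(t/h)^{R-1}\le(2R)^Rj/t$. The claim follows.

Now let $S$ consist of the elements of $P$ that share a group with another element of $P$. Then $f(x^S)$ is a value of $f'$. Given its size, $S$ is uniform, and $\mathbb E|S|\le ts/b$. The expected loss is thus at most $\mathbb EQ(|S|)\le C\gamma s/b$. ∎

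**Proof of Theorem 3.4.** Tying preserves sparsity and boundedness. After phase $\ell\ge1$ there are at most $s+2^{\ell-1}s\le2^\ell s$ variables, so Lemma 3.2 applies in the next phase. The number of samples is at most $Cs^{R+1}\epsilon^{-2}\sum_{\ell\ge0}(\ell+1)2^{-\ell}$.

Some estimate fails with probability at most $1/10$. By Lemma 3.3, the phases with accurate estimates have total expected loss at most
$$2\gamma_0+C\sum_{\ell\ge1}\gamma_\ell2^{1-\ell}.$$
This is at most $\epsilon/10$ when the constant in $\gamma_\ell$ is small. Markov's inequality completes the proof. ∎

Theorem 3.4 and Lemma 3.1 give the upper bounds in Theorems 2.2(b) and 2.4(a).

### A.2 The Hard Objective

**Proof of Lemma 4.1.** Take three sets of $m=\lfloor\rho n/3\rfloor\ge\rho n/4$ seeds. Let each product choose one seed from each set, independently and uniformly.

A collection of $t\geq 1$ products multiplies to a constant only if it uses every seed an even number of times. This requires $t$ to be even, and has probability at most $((t-1)!!\,m^{-t/2})^3\le(t/m)^{3t/2}$. The expected number of such collections with $t\le\kappa n$ is therefore at most
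$$\sum_{2\le t\le\kappa n}\Big(e\,(n/m)^{3/2}\sqrt{t/n}\Big)^t,$$
which is at most $1/2$ for small $\kappa$. Fix a choice with no such collection. Every nonempty collection of at most $\kappa n$ products then multiplies to a variable with mean zero, which gives the independence. ∎

**Proof of Lemma 4.2.** We may assume that the procedure is deterministic. Let $\phi_t$ and $y_t$ be its measurements and their results. Let $\mathbb P_{\bar\Theta}$ be their law when $\Theta\sim N(\bar\Theta,\tau^2I)$. Put
$$V_t=\sum_{i\le t}\phi_i\phi_i^\top,\qquad B_t=(I+\tau^2V_t)^{-1},\qquad S_t=\bar\Theta^\top V_tB_t\bar\Theta .$$

*Change of measure.* We first show that, for every event $E$ and every $h>0$,
$$\mathbb P_{\bar\Theta}(E)^2\le e^h\big(\mathbb P_0(E)+\mathbb P_0(S_T>h)\big).\tag{3}$$

Given the first $t-1$ results, $\Theta$ is Gaussian with covariance $\tau^2B_{t-1}$ and mean $B_{t-1}(\bar\Theta+\tau^2\sum_{i<t}\phi_iy_i)$. So $y_t$ is conditionally Gaussian, with variance $\sigma_t^2=1+\tau^2\phi_t^\top B_{t-1}\phi_t$ under both laws. Its two conditional means differ by $\sigma_td_t$, where $d_t=\phi_t^\top B_{t-1}\bar\Theta/\sigma_t$.

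The likelihood ratio is thus $\exp\sum_t(d_t\eta_t-d_t^2/2)$, where the $\eta_t$ are independent standard Gaussians under $\mathbb P_0$. The identity $\tau^2V_tB_t=I-B_t$ and the Sherman–Morrison formula give $S_t=\sum_{i\le t}d_i^2$. For $\tau=0$ this is immediate.

Define a law $\mathbb Q$ by replacing $d_t$ with the predictable quantity $d_t\mathbb 1\{S_t\le h\}$. The squares of these quantities sum to at most $h$, so $\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le e^h$. The laws $\mathbb Q$ and $\mathbb P_{\bar\Theta}$ agree on subsets of $\{S_T\le h\}$, so they give the same probability to $E\cup\{S_T>h\}$. The Cauchy–Schwarz inequality gives (3).

We apply (3) with $\bar\Theta=\beta n^{-R}w^\otimes$ and $E=\{|\langle\hat w,w^1\rangle|\ge n/2\}$, and average over $w$ using Jensen's inequality. Under $\mathbb P_0$, the history is independent of $w$. It therefore suffices to bound the two probabilities on the right over $w$, for a fixed history. Note that $\operatorname{tr}V_T\le A^2Tn^R$.

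*Plain case.* Take $h=1$. Pairwise independence gives $\mathbb P_w(E)\le4/n$ and $\mathbb E_wS_T\le A^2\beta^2Tn^{-R}$. For large $n$ and small $c$, the averaged right side of (3) is at most $1/16$.

*Masked case.* Let $P=\tau^2V_TB_T$. Then
$$0\preceq P\preceq I,\qquad \operatorname{tr}P\le\tau^2A^2Tn^R,\qquad S_T=\lambda^2n^{1-R}\|P^{1/2}w^\otimes\|_2^2 .$$
Let $q$ be the largest even integer that is at most $\kappa n$. The polynomial $\|P^{1/2}w^\otimes\|_2^q$ has degree at most $q$ in each $w^j$. To compute its mean, we may therefore treat all the coordinates as independent.

Let $\Gamma_j^2$ be the average of $\|P^{1/2}w^\otimes\|_2^2$ over $w^1,\dots,w^j$. As a function of $w^{j+1}$, it is a positive semidefinite quadratic form with trace $\Gamma_{j+1}^2$ and operator norm at most $n^{R-1}$. Fact A.1 and Minkowski's inequality give
$$\|\Gamma_j\|_{L^q}\le\|\Gamma_{j+1}\|_{L^q}+C_1\sqrt q\,n^{(R-1)/2}.$$
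Since $\Gamma_R^2=\operatorname{tr}P$, summing over $j$ yields
$$\|\sqrt{S_T}\|_{L^q}\le A\beta\sqrt{T/n^R}+C_1R\lambda\sqrt q .$$

Set $\lambda=1/(12C_1R)$. For $T\le cn^{R+1}/\epsilon^2$, the right side is at most $\sqrt q/6$, so $\mathbb P_w(S_T>q/4)\le3^{-q}$. Khintchine's inequality gives $\|\langle\hat w,w^1\rangle\|_{L^q}\le\sqrt{qn}\le n/6$, so $\mathbb P_w(E)\le3^{-q}$. With $h=q/4$, the averaged right side of (3) is at most $2e^{q/4}3^{-q}$, which tends to zero. ∎

**Proof of Lemma 4.3.** For an assignment $x$ and $v\in\mathcal W^R$, let $x[v]$ be an assignment with the same extra variables, with seeds that generate $v$, and with $H=0$. Its data in block $j$ read $(v^j,-v^j)$. Hence $\phi(x[v])=v^\otimes$. Each block contains $n$ copies of each of its two symbols, so $G(x[v])$ does not depend on $v$.

Let $n\,d(x)$ be the number of data variables on which $x$ and $x[\hat w(x)]$ differ. Each such variable violates its own gadget, so $H(x)/n\le-d(x)$. Changing one data variable affects $n^{R-1}$ entries of $\phi$ and a fraction $1/(2n)$ of the terms of $G$. With $\delta(x)=\phi(x)-\hat w(x)^\otimes$, we get
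$$\|\delta(x)\|_1+\|\delta(x)\|_2^2\le Cd(x)n^R,\qquad|G(x)-G(x[w])|\le Cd(x).$$

There are at most $2^{R\rho n}$ tuples $v$ and at most $e^{Cn}$ assignments $x$. By Gaussian tail bounds, with probability tending to one, the following hold for all $v$ and $x$:
$$|\langle Z,v^\otimes\rangle|\le2\sqrt{R\rho}\,n^{\frac{R+1}2},\qquad|\langle Z,\delta(x)\rangle|\le C\sqrt{d(x)}\,n^{\frac{R+1}2},\qquad\|Z\|_\infty\le\sqrt n .$$
The last bound gives $|\theta_{\mathbf i}|\le\omega$, and we may take $\omega\ge\beta$. Since $2\sqrt{R\rho}=\lambda/16$, the first two bounds give
$$\tau|\langle Z,\phi(x)\rangle|\le\beta/16+C\beta\sqrt{d(x)}\le\beta/8+C\beta d(x).$$
This also holds trivially in the plain case. Combining these estimates,
$$F(x)-F(x[w])\le\beta\Big(\prod_{j=1}^R\frac{\langle\hat w^j(x),w^j\rangle}n-1\Big)+\frac\beta4+(C\omega-\Lambda)\,d(x).$$

Choose $C'$ so that the last term is nonpositive. If $x$ is $\epsilon$-optimal, then the left side is at least $-\beta/4$, so the product is at least $1/2$. Each factor has absolute value at most $1$, and the claim follows. ∎

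### A.3 The Causal Models

Fix a collection of functions that includes all functions of one variable. Call a function of readings *expressible* if, on valid inputs, it equals the maximum over auxiliary variables of a nonnegative combination of functions from the collection.

A large one-variable penalty can confine an auxiliary variable to any nonempty set of symbols. Hence expressible functions are closed under maximizing over a reading. They are also closed under nonnegative combinations, and they include the affine functions.

**Lemma A.3.** *Suppose that both $zz'$ and $-zz'$ are expressible for two variables read through $p$. Then there are parity gadgets of both signs for $p$ that are nonnegative combinations of functions from the collection.*

*Proof.* Every quadratic polynomial in the readings is expressible. Put $b_i=(1-z_i)/2$ for $i=1,2,3,5$, and $b_4=(1-\sigma z_4)/2$. The maximum over $z_5$ of $-(b_1+b_2+b_3-b_4-2b_5)^2$ is $0$ if $z_1z_2z_3z_4=\sigma$, and at most $-1$ otherwise. Add large penalties on invalid values of the four main variables. ∎

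**Proof of Lemma 4.4.** Let $\mathcal B$ be the set of two-variable functions obtained from members of $\mathcal F$ by fixing the other arguments. Write $h[p,q]=\Delta_1^p\Delta_2^qh$. Call $p$ *active* if $h[p,q]\ne0$ for some $h\in\mathcal B$ and some $q$.

Join active pairs $p$ and $q$ by an edge if $h[p,q]>0$ for some $h\in\mathcal B$. This graph is undirected, and reversing all pairs is an automorphism of it.

*The graph is connected.* There are active pairs, since otherwise $\mathcal F$ would be supermodular. Let $p$ and $p'$ be active. Choose $h,h'\in\mathcal B$ such that $\varphi=\Delta_1^ph$ and $\varphi'=\Delta_1^{p'}h'$ are nonconstant on $D$.

Some pair $q$ is separated by both functions. To see this, take two levels that $\varphi$ separates. If $\varphi'$ agrees on them, take a third level where $\varphi'$ differs; $\varphi$ separates it from one of the first two.

Thus each of $p$ and $p'$ is adjacent to $q$ or to $\bar q$, and so $p$ is connected to $p'$ or to $\bar p'$. If the graph is disconnected, it therefore has exactly two components, $Q$ and its reverse $\bar Q$. In that case $h[p,q]\ge0$ for all $p,q\in Q$ and all $h\in\mathcal B$, since a negative value would join $p$ to $\bar q$.

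For each $p\in Q$, choose $h_p\in\mathcal B$ and $q_p\in Q$ with $h_p[p,q_p]>0$. The function $\pi=\sum_{p\in Q}\Delta_2^{q_p}h_p$ on $D$ satisfies $\pi(p^+)>\pi(p^-)$ for all $p\in Q$. Order $D$ by $\pi$, breaking ties arbitrarily. Every active pair with $p^+\succ p^-$ then lies in $Q$, and inactive pairs give zero differences. So $\mathcal F$ is supermodular, a contradiction.

*Gadgets.* Take the collection of nonnegative multiples of members of $\mathcal F$. Since auxiliary variables can be confined to a single level, every $h\in\mathcal B$ is expressible on valid inputs. Read through $p$ and $q$, it equals $h[p,q]zz'/4$ plus an affine function. Hence $zz'$ is expressible across every edge.

Along a walk with $j\ge1$ edges, the maximum of $\sum_{i=1}^jz_{i-1}z_i$ over the inner readings is $z_0z_j+j-1$. Walks from $p$ to $p$ and from $p$ to $\bar p$ therefore give $zz'$ and $-zz'$. By Lemma A.3, every active pair has parity gadgets.

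*The kit.* Let $g=g_0$ be a member of order exactly $R$. Arrange its arguments so that $\Delta_1^{p_1}\cdots\Delta_R^{p_R}g$ is a nonzero constant. Since $R\ge2$, each $p_j$ is active, so we have a kit.

If all $|\theta_{\mathbf i}|\le\omega$, then (1) writes $F$ as a nonnegative combination of members of $\mathcal F$ with total weight $O(\omega)$. Since $0\in\mathcal F$ and $\mathcal F$ is convex, $F\in\mathcal F$ for $\omega\le c$. ∎

**Proof of Lemma 4.5.** Let $h\in\mathcal F$ have order exactly $r$. Arrange its arguments so that $\Delta_1^{q_1}\cdots\Delta_r^{q_r}h$ is a constant $\alpha_h\ne0$, where $q_i^+>q_i^-$. Its remaining arguments will be the extra variables.

Take the complete $r$-ary tree of depth $L$ rooted at $Y$, with edges directed toward the root. Its $R$ other nodes index the blocks. We call the nodes that point to a node its *inputs*.

*Free variables.* When free, each variable takes only two levels. These are the levels in $q_i$ for the data variables of a block that is an $i$th input, and $(2,1)$ for all other variables. Let $\zeta_k$ be $+1$ at the upper level, $-1$ at the lower level, and $0$ at any other level.

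We specify a mechanism by the conditional mean of $\zeta_k$. The requirement of Section 2.3 holds as soon as this mean lies in $\mathcal F$. The latent variable selects one of the components below and draws independent uniform signs $\xi$. Every mean that the selected component does not specify is $0$.

*Small components.* There are three kinds.

1. $Y$ has mean $\varphi(X_k)$. The expected outcome is a function of $a_k$ that equals $\varphi$ on $D$.
2. $\zeta_k$ has mean $\xi/2$, and $Y$ has mean $\pm\xi\zeta_k$. The expected outcome is $\pm\frac12\mathbb 1\{a_k=*\}$.
3. $\zeta_k$ has mean $\xi/2$, $\zeta_l$ has mean $\xi'\zeta_k/2$, and $Y$ has mean $\pm\xi\xi'\zeta_l$. The expected outcome is $\pm\frac14\mathbb 1\{a_k=a_l=*\}$.

Given the signs, each of these means is a function of at most one variable. The first two kinds generate every function of one action.

Read all actions through $p=(*,1)$. The third kind then expresses $zz''$ and $-zz''$. To couple two variables, we always go through a new *connector* variable, using
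$$\max_{z''}\,(zz''\pm z''z')=1\pm zz' .$$
Lemma A.3 now gives parity gadgets in which each two-variable term involves exactly one connector. Thus $H$ is a sum of $n'=\Theta(n)$ terms, each a bounded nonnegative multiple of the expected outcome of a small component.

*Tree components.* A tuple $\mathbf i\in[2n]^R$ places one data variable at each non-root node $j$. Write $h_j$ for $h$ evaluated at the inputs of $j$ and the extra variables, and define $h_Y$ in the same way. At a leaf, $\zeta_j$ has mean $\xi_j/2$. At any other non-root node, it has mean $(1+\xi_j)h_j/4$, which lies in $\mathcal F$.

Let $\Xi_j$ be the product of the signs in the subtree of $j$, and let $\Xi$ be the product of all $R$ signs. Condition on the extra variables, so that disjoint subtrees are independent. Put $m_j=\mathbb E[\Xi_j\zeta_j]$.

If $j$ is intervened on, then $m_j=0$. If $j$ is a free leaf, then $m_j=1/2$. Since $\mathbb E\Xi_j=0$, any $i$th input $j$, whether free or not, satisfies
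$$\mathbb E[\Xi_j\varphi(X_j)]=\tfrac12m_j\big(\varphi(q_i^+)-\varphi(q_i^-)\big)\quad\text{for every }\varphi .$$
By independence, a free node $j$ with inputs $j_1,\dots,j_r$ therefore has
$$m_j=\tfrac14\,\mathbb E\Big[h_j\prod_i\Xi_{j_i}\Big]=\tfrac14\,2^{-r}\alpha_h\prod_im_{j_i}.$$
The same computation at the root gives
$$g(a_{\mathbf i}):=\mathbb E[\Xi h_Y]=\alpha\prod_{j=1}^R\mathbb 1\{a^j_{i_j}=*\}$$
for a constant $\alpha\neq0$. Let $g_0(a_{\mathbf i})=\mathbb E[h_Y]$, where we also average over the free extra variables. Together with $p_1=\dots=p_R=(*,1)$ and the gadgets above, these functions form a kit.

*The model.* With probability $1/2$, the latent variable selects a uniform tuple $\mathbf i$, and $Y$ has mean $2(\omega+\theta_{\mathbf i}\Xi)h_Y$. Otherwise, it selects a uniform term of $H$, and the mean of $Y$ is scaled to realize $2n'\Lambda/n$ times that term. For $\max|\theta_{\mathbf i}|\le\omega\le c$, all these means lie in $\mathcal F$ and are bounded by $1/2$. By (1), $\mu=F$.

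To check the depth, assign layers as follows.

- The variables of block $j$, including its auxiliary variables other than connectors, go in the layer given by the depth of $j$.
- The connectors of block $j$ go in any other layer in $[L]$. This is possible because $L\ge2$.
- The extra variables go in layer $L$, and $Y$ goes in layer $0$.

Orient each component of the third kind from the higher layer to the lower one. Every edge then lowers the layer, so the graph is acyclic and has depth at most $L$.

*Observations.* Fix an action that leaves $t$ variables free. Given $U$, at most $R$ of the means of the $\zeta_k$ are nonzero, and each is at most $1/2$ in absolute value. So each of the $2^t$ possible values of $X$ has conditional probability between $2^{-t}2^{-R}$ and $2^{-t}(3/2)^R$.

The posterior of $U$ given $X$ is thus at most $3^R$ times its prior, and it does not depend on $\Theta$. It follows that $\mathbb E[Y\mid X=x,\mathrm{do}(a)]$ is affine in the $\theta_{\mathbf i}$, with coefficients of size at most $3^R(2n)^{-R}$. Each entry of $\Theta$ appears in $2^R$ of the $\theta_{\mathbf i}$. This gives (2) with $\|\phi'\|_\infty\le6^R/|\alpha|$. ∎

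### A.4 Completing the Proofs

**Lower bounds in Theorems 2.2 and 2.4.** Take the kit of Lemma 4.4 for Theorem 2.2, and the kit of Lemma 4.5 for Theorem 2.4. Choose $n=\lfloor s/C\rfloor$ so that the construction uses at most $s$ variables, and leave the remaining variables isolated. The condition $\omega\le c$ holds if $\epsilon\le c$ in the plain case, and if $\epsilon\le cs^{-R/2}$ in the masked case. On the event of Lemma 4.3, we therefore have a legal instance.

We simulate each round of a learner by measurements.

- *Without confounding,* let each $X_k$ equal $1$ unless it is intervened on, and let $Y$ be $F(X)$ plus standard Gaussian noise. Every action is equivalent to a point $x\in D^K$. By (1), one measurement with $\phi(x)$ simulates the round.
- *With confounding,* draw $X=x$ from its law, which does not depend on $\Theta$. Let $m$ be the conditional mean in (2). A measurement with $\phi'(x,a)$ exceeds $-b(x,a)$ with probability $\Phi(m)$, where $\Phi$ is the standard normal distribution function. Apply Fact A.2 to $\psi=(1+\Phi^{-1})/2$ on $[\Phi(-\frac12),\Phi(\frac12)]$. This produces $Y$ with exactly the right law, using $O(1)$ measurements in expectation.

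Suppose that the learner uses at most $N$ samples in expectation on every legal instance. On the event of Lemma 4.3, the simulation then uses at most $CN$ measurements in expectation. Stop it after $\lfloor 10CN\rfloor$ measurements. If the learner has returned a point $x$ by then, output $\hat w^1(x)$.

By Lemma 4.3 and Markov's inequality, the output satisfies $|\langle\hat w,w^1\rangle|\ge n/2$ with probability at least $0.9\,(2/3-1/10)>1/4$. Lemma 4.2 therefore gives $N\ge cs^R/\epsilon^2$ in the plain case and $N\ge cs^{R+1}/\epsilon^2$ in the masked case.

If $\mathcal F$ has finite order, use a member of maximal order. This proves Theorems 2.2(b) and 2.4(a). If the order is infinite, use the plain case with members of arbitrarily large order. This proves Theorems 2.2(c) and 2.4(b). Finally, taking $K=s\to\infty$ with $\epsilon=c_j$, for arbitrarily large $j$, rules out every polynomial bound. ∎

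**Proof of Corollary 2.3.** The class is invariant under swapping two levels of one variable, and such a swap reverses the sign of the corresponding difference. If the class is supermodular, it therefore has order one. By Theorem 2.2, it is tractable exactly when its order is finite.

If $\psi$ is a polynomial, the order is finite. Conversely, suppose that the order is $r<\infty$, and take $f=t+\delta\sum_{k\le r+1}\mathbb 1\{x_k=1\}$. Then all $(r+1)$-fold equally spaced differences of $\psi$ within $[-1,1]$ vanish. So $\psi$ agrees with a polynomial of degree at most $r$ on each dyadic grid. The grids are nested, so these polynomials coincide once a grid has more than $r$ points. By continuity, $\psi$ is a polynomial. ∎
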